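\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Mean-square exponential stability of neutral stochastic delay differential equations with Markovian switching: a criterion that is sharp for reversible chains}
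\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study neutral stochastic delay differential equations with finite-state Markovian switching, a contractive neutral term, and a deterministic, bounded, Borel measurable delay. The coefficients satisfy the weighted one-sided growth condition of Yang and Tran, whose mean-square stability criterion contains the ratio $r_p$ of the largest to the smallest mode weight. We replace $r_p$ by a constant $\Gamma\le r_p$ that depends on the generator. For irreducible reversible chains $\Gamma=1$, and the criterion is then necessary and sufficient for all equations satisfying the growth condition to be stable. The worst-case factor has order $\sqrt{r_p}$ for irreducible chains with three states and order $r_p$ for those with four. We also determine the best decay rate that is valid for all generators with a given $r_p$. Under our criterion, an explicit scheme of Euler--Maruyama type retains the guaranteed decay rate up to an error that vanishes with the step size, without a linear growth condition.

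\medskip
\noindent{\bf Key words.} neutral stochastic delay differential equations; mean-square exponential stability; Markovian switching; reversibility; time-dependent delay; Euler--Maruyama approximations

\medskip
\noindent{\bf Mathematics subject classification.} 60H10, 34K50, 60J27, 65C30
\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how much dissipation a neutral stochastic delay differential equation (NSDDE) with Markovian switching needs in order to be mean-square stable for every bounded time-dependent delay. Switching can stabilize a system that has unstable modes. The usual way to detect this is to give each mode a weight $p_i$ in a quadratic Lyapunov function \cite{MY}. A delay complicates the argument, because the present and the delayed state may belong to different modes and thus carry different weights.

Stability of exact and numerical solutions of such equations with constant or differentiable delays is studied in \cite{LY,ZLH}. Classes of non-differentiable delays and superlinear coefficients are treated in \cite{DBM,MCWM}. For non-neutral equations with a fixed delay measure, spectral criteria are given in \cite{BSY,LS}. The closest work is that of Yang and Tran \cite{YT}, who allow any Borel delay with values in $[0,r]$. Under assumption (H) of Section \ref{sec:exact}, they obtain mean-square exponential stability when
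\begin{equation}\label{old}
c_0>\frac{r_p\,(c_1+c_2)}{(1-\ka)^2},\qquad r_p=\frac{\max_i p_i}{\min_i p_i};
\end{equation}
see \cite[Theorem 3.2]{YT}. Here $\ka$ is the contraction constant of the neutral term. The factor $r_p$ tends to be large when the modes differ strongly, which is when switching matters most. Is this factor needed?

The answer depends on the generator $Q$. Under the same assumption (H), Theorem \ref{thm:main} gives stability, with an explicit rate, when
\begin{equation}\label{new}
c_0>c_1\Big(1+\frac{\ka\sqrt\Gamma}{1-\ka}\Big)^2+\frac{c_2\,\Gamma}{(1-\ka)^2},
\end{equation}
where $\Gamma\in[1,r_p]$ is computed from $Q$, the weights, and $c_0$. Condition \eqref{old} implies \eqref{new}, and our rate is never smaller than that of \cite{YT}. Moreover, we prove the following.
\begin{itemize}
\item For an irreducible reversible chain, and in particular for any irreducible two-state or birth--death chain, one can take $\Gamma=1$. All equations satisfying (H) are then stable if and only if $c_0>(c_1+c_2)/(1-\ka)^2$ (Theorem \ref{thm:rev}).
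\item For any irreducible generator and $c_1=0$, the criterion is asymptotically exact as the switching becomes fast. The worst-case factor has order $\sqrt{r_p}$ for irreducible chains with three states, and order $r_p$ for those with four (Theorem \ref{thm:fast} and Remark \ref{rem:cycles}).
\item If nothing is known about $Q$, including its size, then the rate obtained with $\Gamma=r_p$ is the best possible (Theorem \ref{thm:worst}).
\end{itemize}
Sharpness always refers to the class of equations satisfying (H). A particular equation may be stable when \eqref{new} fails.

The second question is whether an explicit numerical method keeps the improved rate. The Euler--Maruyama (EM) result \cite[Theorem 4.3]{YT} requires \eqref{old} and a drift of linear growth. Superlinear drift and diffusion are allowed in \cite{LLW}, for an implicit method and a non-neutral equation with constant delay. We show that an EM scheme with a cutoff is stable under \eqref{new}, with no growth restriction beyond (H) (Theorem \ref{thm:num}).

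Several ingredients come from earlier work. The comparison by contradiction follows \cite{NT,YT}. Splitting moments by mode and transporting the delayed ones by the transition matrix is used in \cite{ZHZ} for positive linear systems with a constant delay. Reversibility is used through a principal eigenvalue in \cite{HBY,SX} for switching diffusions without delay. The cutoff is in the spirit of the tamed and truncated schemes of \cite{GMY,HJK}. Our main step is to measure the vector of mode-wise second moments in a norm suited to two semigroups at once, one governing the present state and the other transporting the delayed state. For a reversible chain, a single Hilbert norm is contracted by both.

Section \ref{sec:for} describes the equation. Section \ref{sec:exact} proves the criterion, and Section \ref{sec:sharp} establishes its sharpness. Section \ref{sec:num} treats the numerical scheme and gives two examples. Section \ref{sec:con} lists what remains open.

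\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the trace norm of a matrix, and $\|\xi\|=\max_{-r\le s\le0}|\xi(s)|$. The set of bounded $\F_0$-measurable $C([-r,0],\R^d)$-valued random variables is $C^b_{\F_0}$. Inequalities between vectors or matrices are entrywise. For a norm $\cN$ on row vectors, $\|H\|_{\cN}=\sup_{u\ne0}\cN(uH)/\cN(u)$. A generator is called \emph{reversible} if it is irreducible and its stationary law $\pi$ satisfies $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$.

\section{Formulation}\label{sec:for}

Let $(\Omega,\F,\mathbb P,\{\F_t\})$ satisfy the usual conditions. It carries an $m$-dimensional Brownian motion $w$ and an independent right-continuous Markov chain $\al$ on $\M=\{1,\dots,m_0\}$ with generator $Q=(q_{ij})$. Put $P(t)=e^{tQ}$. Both processes are taken relative to $\{\F_t\}$. That is, they are adapted, and given $\F_s$ with $s\le t$, the variables $w(t)-w(s)$ and $\al(t)$ are independent with laws $N(0,(t-s)I)$ and $P_{\al(s)\,\cdot}(t-s)$.

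Fix $r>0$ and a Borel function $\delta:[0,\infty)\to[0,r]$. With
$$Y(t)=X(t-\delta(t)),\qquad Z(t)=X(t)-G(Y(t),\al(t)),$$
the equation under study is
\begin{equation}\label{eq}
dZ(t)=f(X(t),Y(t),\al(t))\,dt+g(X(t),Y(t),\al(t))\,dw(t),\qquad t\ge0,
\end{equation}
with $X=\xi\in C^b_{\F_0}$ on $[-r,0]$ and $\al(0)=i_0$. The functions $f:\R^d\times\R^d\times\M\to\R^d$ and $g:\R^d\times\R^d\times\M\to\R^{d\times m}$ are locally Lipschitz and vanish at $(0,0,i)$. The neutral term satisfies, for some $\ka\in(0,1)$,
$$G(0,i)=0,\qquad |G(x,i)-G(y,i)|\le\ka|x-y|.$$
A solution is a progressively measurable process $X$ with locally bounded paths for which $Z$ is continuous and \eqref{eq} holds in integral form. As in \cite{YT}, existence and uniqueness of a global solution is a standing assumption. It will be checked for the equations that we construct.

\begin{defn}
Eq.\ \eqref{eq} is \emph{mean-square exponentially stable with rate} $\la>0$ if there is a constant $K_1$ such that $\E|X(t)|^2\le K_1e^{-\la t}\E\|\xi\|^2$ for all $t\ge0$ and all $(\xi,i_0)$. We call it \emph{stable} if this holds for some $\la>0$.
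\end{defn}

\section{Stability of the exact solutions}\label{sec:exact}

We use the hypothesis of \cite{YT}. Throughout, $z$ stands for $x-G(y,i)$.
\begin{itemize}
\item[(H)] There are a column vector $p=(p_i)_{i\in\M}$ with positive entries and constants $c_0>0$, $c_1,c_2\ge0$ such that, for all $(x,y,i)$,
$$2z^\top f(x,y,i)+|g(x,y,i)|^2+\sum_{j\in\M}q_{ij}\frac{p_j}{p_i}|z|^2\le-c_0|z|^2+c_1|x|^2+c_2|y|^2.$$
\end{itemize}
We assume $c_1+c_2>0$, which can be arranged by an arbitrarily small increase of $c_2$. With $c_0,c_1,c_2,\ka,r$ fixed, $\cC(Q,p)$ denotes the class of all equations \eqref{eq}, in any dimension and with any delay $\delta$ as above, that satisfy (H). Put
$$D_i=\frac{(Qp)_i}{p_i},\quad a_i=-c_0-D_i,\quad D=\diag(D_i),\quad A=\diag(a_i),\quad B=Q+A.$$
Then (H) reads
\begin{equation}\label{H}
2z^\top f(x,y,i)+|g(x,y,i)|^2\le a_i|z|^2+c_1|x|^2+c_2|y|^2.
\end{equation}
The matrices $S(t)=e^{t(Q-D)}$ are nonnegative, $S(t)p=p$, and $e^{tB}=e^{-c_0t}S(t)$.

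A norm $\cN$ on row vectors in $\R^{m_0}$ is \emph{admissible} if $0\le u\le v$ implies $\cN(u)\le\cN(v)$, and $\|S(t)\|_\cN\le1$ for all $t\ge0$. For such a norm define
\begin{equation}\label{Gamma}
\gamma(t)=\sup_{s\ge0}\|S(t)P(s)\|_\cN,\qquad \Gamma=\int_0^\infty e^{-t}\gamma(t/c_0)\,dt.
\end{equation}
The function $\gamma$ is finite and nonincreasing. Also $\gamma\ge1$, since $S(t)$ has the eigenvalue $1$. Hence $1\le\Gamma\le\gamma(0)$, and
\begin{equation}\label{lap}
\mu\int_0^\infty e^{-\mu t}\gamma(t)\,dt\le\Gamma\qquad\text{for }0<\mu\le c_0.
\end{equation}

The matrix $\widetilde Q=\diag(p)^{-1}(Q-D)\diag(p)$ is a generator with rates $q_{ij}p_j/p_i$. If $Q$ is irreducible, let $\pi$ and $\widetilde\pi$ be the stationary laws of $Q$ and $\widetilde Q$, and define the row vector $\ell$ by $\ell_i=\widetilde\pi_i/p_i$. Then $\ell S(t)=\ell$, $\ell p=1$, and $S(t)\to p\ell$ as $t\to\infty$.

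\begin{lem}\label{lem:norm}
\begin{itemize}
\item[\rm(a)] The norm $\cN_1(u)=\sum_ip_i|u_i|$ is admissible, and its constant satisfies $\Gamma_1\le r_p$. The inequality is strict if $Q$ is irreducible and $r_p>1$.
\item[\rm(b)] If $Q$ is irreducible, the norm $\cN_2(u)=(\sum_ip_iu_i^2/\ell_i)^{1/2}$ is admissible. With $\omega_i=\ell_i/(\pi_ip_i)$, its constant satisfies
$$\Gamma_2\le\big(\max_i\omega_i/\min_i\omega_i\big)^{1/2}.$$
In particular, $\Gamma_2=1$ if $Q$ is reversible, and $\Gamma_2\le\sqrt{r_p}$ if $m_0=3$.
\item[\rm(c)] If $Q$ is irreducible, then as $\nu\to\infty$ the constant $\Gamma_1$ associated with $\nu Q$ tends to $\Gamma_\infty=\sup_{s\ge0}\ell P(s)p$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For a nonnegative matrix $H$ we have $\|H\|_{\cN_1}=\max_i(Hp)_i/p_i$. Thus $\|S(t)\|_{\cN_1}=1$. Since $P(s)p\le(\max_jp_j)\mathbf1\le r_p\,p$, we get $\gamma(t)\le r_p$. If $r_p>1$, the vectors $(\max_jp_j)\mathbf1$ and $r_p\,p$ differ. If in addition $Q$ is irreducible, then $S(t)$ has positive entries for $t>0$, so $\gamma(t)<r_p$.

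(b) By the Cauchy--Schwarz inequality and $\ell S(t)=\ell$,
$$(uS(t))_j^2\le\ell_j\sum_i\frac{u_i^2}{\ell_i}S_{ij}(t).$$
Multiplying by $p_j/\ell_j$, summing over $j$, and using $S(t)p=p$ gives $\|S(t)\|_{\cN_2}\le1$. This is Schur's test. The same argument with $(\pi,\mathbf1)$ in place of $(\ell,p)$ shows that $P(s)$ does not increase $\sum_iu_i^2/\pi_i$. As $\cN_2(u)^2=\sum_iu_i^2/(\pi_i\omega_i)$, the asserted bound holds for $\gamma(0)$, and hence for $\Gamma_2$.

If $Q$ is reversible, then $\sum_i\pi_ip_iq_{ij}=\pi_j(Qp)_j=\pi_jp_jD_j$. So $\ell_i$ is proportional to $\pi_ip_i$, and $\omega$ is constant.

If $m_0=3$ and $\{i,j,k\}=\M$, solving $\pi Q=0$ shows that $\pi_i$ is proportional to $q_{ji}q_{ki}+q_{jk}q_{ki}+q_{kj}q_{ji}$. The same formula for $\widetilde Q$ shows that $\widetilde\pi_i/p_i^2$ is proportional to $p_iq_{ji}q_{ki}+p_kq_{jk}q_{ki}+p_jq_{kj}q_{ji}$. Up to a factor independent of $i$, the number $\omega_i=\widetilde\pi_i/(\pi_ip_i^2)$ is therefore a convex combination of $p_1,p_2,p_3$. Hence $\max_i\omega_i/\min_i\omega_i\le r_p$.

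(c) Replacing $Q$ by $\nu Q$ replaces $\gamma(t)$ by $\gamma(\nu t)$. As $t\to\infty$, $\gamma(t)$ tends to $\sup_s\|p\ell P(s)\|_{\cN_1}=\Gamma_\infty$. The claim follows by dominated convergence.
\end{proof}

For a random variable $W$, let $\mathbf m_t(W)$ be the row vector with entries $\E[|W|^2\mathbf1_{\{\al(t)=i\}}]$. By the Markov property,
\begin{equation}\label{markov}
\mathbf m_t(W)=\mathbf m_s(W)P(t-s)\qquad\text{if $W$ is $\F_s$-measurable and }0\le s\le t.
\end{equation}
We write
$$\bx(t)=\mathbf m_t(X(t)),\quad\by(t)=\mathbf m_t(Y(t)),\quad\bz(t)=\mathbf m_t(Z(t)),\quad\bv=c_1\bx+c_2\by.$$
Given $t\ge0$, set $t_0=t$ and $t_{k+1}=t_k-\delta(t_k)$ as long as $t_k\ge0$. Let $n\le\infty$ be the first index with $t_n<0$. These times are deterministic, and $t_k\ge t-kr$. Iterating $|X(t_k)|\le|Z(t_k)|+\ka|X(t_{k+1})|$ yields
\begin{equation}\label{series}
|Y(t)|\le\sum_{1\le k<n}\ka^{k-1}|Z(t_k)|+\ka^{n-1}\|\xi\|.
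\end{equation}
When $n=\infty$ the last term is absent, because the paths of $X$ are locally bounded.

\begin{lem}\label{lem:duh}
Under {\rm(H)}, the functions $\bx,\by,\bz$ are locally bounded, and
\begin{equation}\label{duh}
\bz(t)\le\bu(t):=\bz(0)e^{tB}+\int_0^t\bv(s)e^{(t-s)B}\,ds\qquad\text{for }t\ge0.
\end{equation}
\end{lem}

\begin{proof}
Let $\tau_l=\inf\{t\ge0:|Z(t)|\ge l\}$ and $\phi_l(t)=\sup_{s\le t}\E|Z(s\wedge\tau_l)|^2<\infty$. By \eqref{series}, $X$ and $Y$ are bounded on $[0,\tau_l)$. By \eqref{series} and Minkowski's inequality,
$$\E\big[(|X(t)|^2+|Y(t)|^2)\mathbf1_{\{t<\tau_l\}}\big]\le C\big(\phi_l(t)+\E\|\xi\|^2\big),$$
with $C$ independent of $l$ and $t$. It\^o's formula and \eqref{H} then give
$$\phi_l(t)\le4\E\|\xi\|^2+C'\int_0^t\big(\phi_l(s)+\E\|\xi\|^2\big)\,ds.$$
Local boundedness follows from Gronwall's inequality and Fatou's lemma.

Fix $t$ and $j$, and put $V(s,i)=(e^{(t-s)B})_{ij}\ge0$. Then
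$$\partial_sV(s,i)+\sum_kq_{ik}V(s,k)+a_iV(s,i)=0.$$
Since $Z$ is continuous, the generalized It\^o formula and \eqref{H} show that the drift of $V(s,\al(s))|Z(s)|^2$ is at most $V(s,\al(s))(c_1|X(s)|^2+c_2|Y(s)|^2)$. Stop at $t\wedge\tau_l$, take expectations, and let $l\to\infty$ using Fatou's lemma. Since $V(t,i)=\mathbf1_{\{i=j\}}$, the result is the $j$th component of \eqref{duh}.
\end{proof}

Fix an admissible norm $\cN$ with constant $\Gamma$. Let $K_0$ be the largest value of $\cN$ on the standard basis vectors, and put
$$\cN_*(u)=\max\Big\{\cN(u),\ \Gamma^{-1}\sup_{s\ge0}\cN(uP(s))\Big\}.$$
This is a norm, it is monotone on nonnegative vectors, and $\cN_*\le\gamma(0)\cN$. For $\la<\bar\la:=-\frac2r\ln\ka$ and $\theta\in\R$, define
$$\beta(\la)=\frac{e^{\la r/2}}{1-\ka e^{\la r/2}},\qquad F(\theta)=c_1(1+\ka\theta)^2+c_2\theta^2.$$
Note that $\beta(\la)=(1+\ka\beta(\la))e^{\la r/2}$.

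\begin{lem}\label{lem:neu}
Let $0\le\la<\bar\la$, $\theta=\sqrt\Gamma\beta(\la)$, $K\ge K_0\E\|\xi\|^2$, and $t\ge0$. If $\cN_*(\bz(s))\le Ke^{-\la s}$ for $s\in[0,t]$, then
$$\cN(\by(t))\le\theta^2Ke^{-\la t},\qquad\cN(\bx(t))\le(1+\ka\theta)^2Ke^{-\la t},$$
and consequently $\cN(\bv(t))\le F(\theta)Ke^{-\la t}$.
\end{lem}

\begin{proof}
Write $[W]=\cN(\mathbf m_t(W))^{1/2}$, which is monotone in $|W|$. For $\rho\in(0,1)$, the inequality $|W_1+W_2|^2\le|W_1|^2/\rho+|W_2|^2/(1-\rho)$ gives
$$[W_1+W_2]^2\le[W_1]^2/\rho+[W_2]^2/(1-\rho).$$
Taking the infimum over $\rho$ shows that $[\,\cdot\,]$ satisfies the triangle inequality. By monotone convergence, it does so also for series with nonnegative terms.

For $1\le k<n$, \eqref{markov} and the hypothesis give
$$[Z(t_k)]^2=\cN\big(\bz(t_k)P(t-t_k)\big)\le\Gamma Ke^{-\la t_k}\le\Gamma Ke^{-\la t}e^{\la kr}.$$
If $n<\infty$, then $t-nr\le t_n<0$, so $[\,\|\xi\|\,]^2\le K\le\Gamma Ke^{-\la t}e^{\la nr}$. Therefore, by \eqref{series},
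$$[Y(t)]\le(\Gamma Ke^{-\la t})^{1/2}\sum_{k\ge1}\ka^{k-1}e^{\la kr/2}=\theta(Ke^{-\la t})^{1/2}.$$
Finally, $[X(t)]\le[Z(t)]+\ka[Y(t)]$ and $[Z(t)]^2\le Ke^{-\la t}$.
\end{proof}

For any number $\Gamma\ge1$, the left side of
\begin{equation}\label{rate}
\la+F\big(\sqrt\Gamma\,\beta(\la)\big)=c_0
\end{equation}
increases strictly from $-\infty$ to $\infty$ on $(-\infty,\bar\la)$. Let $\Lambda(\Gamma)$ be the unique root. It decreases strictly with $\Gamma$, and it is positive exactly when \eqref{new} holds. We can now state the main result.

\begin{thm}\label{thm:main}
Assume {\rm(H)}. Let $\Gamma$ be the constant \eqref{Gamma} of an admissible norm, and suppose that \eqref{new} holds. Then
$$\E|X(t)|^2\le K_1e^{-\Lambda(\Gamma)t}\,\E\|\xi\|^2\qquad\text{for all }t\ge0\text{ and all }(\xi,i_0),$$
with the same constant $K_1$ for all equations in $\cC(Q,p)$.
\end{thm}

\begin{proof}
We may assume $\E\|\xi\|^2>0$. Put
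$$\la=\Lambda(\Gamma),\qquad\mu=c_0-\la=F(\sqrt\Gamma\beta(\la)),\qquad K=5\gamma(0)K_0\E\|\xi\|^2.$$
Then $0<\mu<c_0$. Since $|Z(0)|\le2\|\xi\|$, we have $\cN_*(\bz(0))\le\gamma(0)\cN(\bz(0))<K$.

The function $e^{\la t}\cN_*(\bu(t))$ is continuous and starts below $K$. Suppose that it reaches $K$, and let $T>0$ be the first such time. Since $0\le\bz\le\bu$, Lemma \ref{lem:neu} gives $\cN(\bv(t))\le\mu Ke^{-\la t}$ on $[0,T]$. By the definition of $\bu$ and admissibility,
\begin{equation}\label{est1}
e^{\la T}\cN(\bu(T))\le e^{-\mu T}\cN(\bz(0))+K\mu\int_0^Te^{-\mu t}dt<K.
\end{equation}
Next multiply $\bu(T)$ by $P(s)$ on the right before taking norms. This gives
\begin{equation}\label{est2}
\begin{aligned}
e^{\la T}\sup_{s\ge0}\cN(\bu(T)P(s))&\le e^{-\mu T}\gamma(0)\cN(\bz(0))+K\mu\int_0^Te^{-\mu t}\gamma(t)\,dt\\
&<K\mu\int_0^\infty e^{-\mu t}\gamma(t)\,dt\le K\Gamma.
\end{aligned}
\end{equation}
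Here we used $e^{-\mu T}\le\mu\int_T^\infty e^{-\mu t}\gamma(t)\,dt$ and \eqref{lap}. Together, \eqref{est1} and \eqref{est2} say that $e^{\la T}\cN_*(\bu(T))<K$, a contradiction.

Thus $\cN_*(\bz(t))\le Ke^{-\la t}$ for all $t$, and Lemma \ref{lem:neu} bounds $\cN(\bx(t))$. Since $\E|X(t)|^2$ is the sum of the entries of $\bx(t)$, equivalence of norms on $\R^{m_0}$ completes the proof.
\end{proof}

\begin{rem}\label{rem:comp}
The rate $\la_0$ of \cite[Theorem 3.2]{YT} solves $\la_0+r_pF(\beta(\la_0))=c_0$. For $\theta>0$,
$$F(\sqrt{\Gamma_1}\,\theta)\le\Gamma_1F(\theta)\le r_pF(\theta).$$
Hence \eqref{old} implies \eqref{new} with $\Gamma=\Gamma_1$, and $\Lambda(\Gamma_1)\ge\la_0$. By Lemma \ref{lem:norm}(a), both the threshold and the rate improve strictly whenever $Q$ is irreducible and $r_p>1$. Theorem \ref{thm:main} also remains true with any upper bound for $\Gamma$ in place of $\Gamma$.
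\end{rem}

\section{Sharpness of the criterion}\label{sec:sharp}

For $\theta>0$, consider the scalar linear coefficients
\begin{equation}\label{test}
G(y,i)=\ka y,\qquad g=0,\qquad 2f(x,y,i)=(a_i+F(\theta))z+F'(\theta)(y-\theta z).
\end{equation}
They satisfy \eqref{H}. This is clear for $z=0$. For $z\ne0$, convexity of $F$ gives
$$2zf\le a_iz^2+z^2F(y/z)=a_iz^2+c_1x^2+c_2y^2.$$
If $\delta\equiv0$, the equation is a linear ordinary differential equation along each path of $\al$. If $\inf\delta>0$, it is solved uniquely by the method of steps. Note also that $F'(\theta)>0$.

We begin with reversible chains.

\begin{thm}\label{thm:rev}
Let $Q$ be reversible, and let $p$ be any positive weight vector. All equations in $\cC(Q,p)$ are stable if and only if
\begin{equation}\label{rev}
c_0>\frac{c_1+c_2}{(1-\ka)^2}.
\end{equation}
In that case they are all stable with rate $\Lambda(1)$, the root in $(0,\bar\la)$ of
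$$\la+\frac{c_1+c_2e^{\la r}}{(1-\ka e^{\la r/2})^2}=c_0,$$
and no rate larger than $\Lambda(1)+\max_iD_i$ is valid for the whole class.
\end{thm}

\begin{proof}
Sufficiency and the rate follow from Theorem \ref{thm:main} and Lemma \ref{lem:norm}(b).

For necessity, take \eqref{test} with $\delta\equiv0$, $\theta=1/(1-\ka)$, and $\xi\equiv1$. Then $Y=X=\theta Z$, so $(Z^2)'=(a_{\al(t)}+F(\theta))Z^2$. Hence $\bz(t)=e^{(F(\theta)-c_0)t}\bz(0)S(t)$, and
$$\E[p_{\al(t)}Z(t)^2]=\bz(t)p=e^{(F(\theta)-c_0)t}\bz(0)p.$$
As $F(\theta)=(c_1+c_2)/(1-\ka)^2$, this does not tend to zero when \eqref{rev} fails.

For the last claim, put $D_+=\max_iD_i$. We have $D_+\ge0$, because $D_i\ge0$ where $p_i$ is smallest. Let $\la$ solve $\la+F(\beta(\la))=c_0+D_+$, so that $\la\le\Lambda(1)+D_+$. Take \eqref{test} with $\delta\equiv r$, $\theta=\beta(\la)$, and $\xi(t)=(1+\ka\theta)e^{-\la t/2}$. Then $Z(0)=1$. Suppose $Y(t)\ge\theta e^{-\la t/2}$ on $[0,kr]$, which is true for $k=1$. On this interval $V=Z-e^{-\la t/2}$ satisfies
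$$2V'\ge\big(a_{\al(t)}+F(\theta)-\theta F'(\theta)\big)V+(D_+-D_{\al(t)})e^{-\la t/2},\qquad V(0)=0.$$
Thus $V\ge0$ and $X(t)\ge(1+\ka\theta)e^{-\la t/2}$ on $[0,kr]$. This extends the bound on $Y$ to $[0,(k+1)r]$. By induction, $X(t)^2\ge e^{-\la t}$ for all $t\ge0$.
\end{proof}

Replacing $Q$ by $\nu Q$ multiplies each $D_i$ by $\nu$. Letting $\nu\to0$ shows that $\Lambda(1)$ is the best rate valid for all reversible generators with the given weights.

The next theorem shows that a factor larger than one can be necessary without reversibility.

\begin{thm}\label{thm:fast}
Let $Q$ be irreducible, $c_1=0$, and $c=c_2/(1-\ka)^2$.
\begin{itemize}
\item[\rm(a)] If $c_0>c\,\Gamma_\infty$, then for all large $\nu$ every equation in $\cC(\nu Q,p)$ is stable.
\item[\rm(b)] If $c_0<c\,\Gamma_\infty$, then for all large $\nu$ some scalar linear equation in $\cC(\nu Q,p)$ has a solution whose second moment does not tend to zero.
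\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from Theorem \ref{thm:main} and Lemma \ref{lem:norm}(c).

In the proof of (b), the symbols $P$, $D$, and $\ell$ refer to $Q$. Let $q=\max_i|q_{ii}|$. Choose $s>0$ and then $h>0$ such that $c'\ell P(s)p>c_0$, where $c'=ce^{-qh}$. Since $P(t)\ge e^{-qt}I$,
\begin{equation}\label{Plow}
cP(s')\ge c'P(s)\qquad\text{for }s'\in[s,s+h].
\end{equation}
Put $B_\nu=\nu(Q-D)-c_0I$. The matrix $Q-D$ has the simple Perron eigenvalue $0$, with left and right eigenvectors $\ell$ and $p$. By first-order perturbation, the Perron eigenvalue of
$$\nu^{-1}\big(B_\nu+c'P(s)\big)=Q-D+\nu^{-1}\big(c'P(s)-c_0I\big)$$
is $\nu^{-1}(c'\ell P(s)p-c_0)+o(\nu^{-1})$. So for large $\nu$ there is a row vector $\chi$ with positive entries such that $\chi(B_\nu+c'P(s))\ge0$. We may also assume $(s+h)/\nu\le r$.

Let $\delta(t)=0$ on the grid $(h/\nu)\mathbb Z$. Off the grid, let $t-\delta(t)$ be the largest grid point not exceeding $t-s/\nu$, so that $\nu\delta(t)\in[s,s+h)$. Take
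$$G(y,i)=\ka y,\qquad f(x,y,i)=-\tfrac12(c_0+\nu D_i)z,\qquad g(x,y,i)=\sqrt{c_2}\,y,\qquad\xi\equiv1.$$
At nonnegative grid points, $X=Z/(1-\ka)$. The grid has Lebesgue measure zero, so the equation is solved uniquely by steps of length $s/\nu$. The supremum of $|Z|$ over any bounded interval has moments of all orders, and (H) holds with equality. Hence \eqref{duh} holds with equality, with $B_\nu$ in place of $B$. For $t\ge r$ off the grid, $Y(t)=Z(t-\delta(t))/(1-\ka)$. By \eqref{markov} and \eqref{Plow}, for almost every $t\ge r$,
$$\bz'(t)=\bz(t)B_\nu+c\,\bz(t-\delta(t))P(\nu\delta(t))\ge\bz(t)B_\nu+c'\,\bz(t-\delta(t))P(s).$$

The vector $\bz(t)\ge\bz(0)e^{tB_\nu}$ has positive entries for $t>0$. After rescaling $\chi$, we therefore have $\bz\ge\chi$ on $[r,2r]$. Moreover, almost everywhere on $[r,\infty)$,
$$(\bz-\chi)'(t)\ge(\bz(t)-\chi)B_\nu+c'\big(\bz(t-\delta(t))-\chi\big)P(s).$$
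Since $e^{tB_\nu}\ge0$, variation of constants on successive intervals of length $s/\nu$, starting from $2r$, gives $\bz(t)\ge\chi$ for all $t\ge r$. Thus $\E|X(t)|^2$ stays away from zero along the grid.
\end{proof}

\begin{rem}\label{rem:cycles}
Consider the cycle in which $i$ jumps to $i+1$ (mod $m_0$) at rate $q_i$. Then $\pi_i$ is proportional to $1/q_i$, and $\ell_i$ is proportional to $\pi_i/p_{i+1}$. Letting $s\to\infty$ in the definition of $\Gamma_\infty$ gives
$$\Gamma_\infty\ge\frac{\big(\sum_i\pi_i/p_{i+1}\big)\big(\sum_i\pi_ip_i\big)}{\sum_i\pi_ip_i/p_{i+1}}.$$
For three states with equal rates and $p=(\rho^2,\rho,1)^\top$, $\rho\ge1$, this yields
$$\Gamma_\infty\ge\frac{(\rho+1+\rho^{-1})^2}{3(2\rho+\rho^{-2})}\ge\frac{\sqrt{r_p}}6.$$
For four states with rates $(1,1,1,R)$ and $p=(1,1,R,R)^\top$, $R\ge1$, it yields
$$\Gamma_\infty\ge\frac{R(R+3)^2}{(3R+1)^2}\ge\frac{r_p}9.$$
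Now take $c_1=0$, and consider the smallest factor that can replace $r_p$ in \eqref{old} for all irreducible chains with $m_0$ states and all weights with ratio $r_p$. By Lemma \ref{lem:norm} and Theorems \ref{thm:main}, \ref{thm:rev}, and \ref{thm:fast}, it equals $1$ for $m_0=2$, lies in $[\sqrt{r_p}/6,\sqrt{r_p}]$ for $m_0=3$, and lies in $[r_p/9,r_p]$ for $m_0=4$.
\end{rem}

Whenever $\Lambda(r_p)>0$, this rate is valid for every generator by Remark \ref{rem:comp}. We now show that it cannot be improved if the number of states is unrestricted.

\begin{thm}\label{thm:worst}
Let $R>1$ and $\la'>\Lambda(R)$. There are an irreducible generator $Q$, weights $p$ with $r_p=R$, and a scalar linear equation in $\cC(Q,p)$ with a solution satisfying
$$\limsup_{t\to\infty}\frac1t\ln\E|X(t)|^2>-\la'.$$
In particular, if the inequality \eqref{new} with $\Gamma=R$ is strictly reversed, some such equation has an exponentially growing second moment.
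\end{thm}

\begin{proof}
We use a long cycle as an approximate clock. The delay samples the solution at the short moments when the weight is smallest. There are three steps.

\medskip\noindent{\bf Step 1: Parameters.}
Choose $\la$ with $\Lambda(R)<\la<\min\{\la',\bar\la\}$ and write $\beta=\beta(\la)$. Then $\la+F(\sqrt R\beta)>c_0$. Choose a smooth $1$-periodic function $\psi$ with $0\le\psi\le\ln R$, $\psi(0)=0$, and $\psi(1/2)=\ln R$, for which
$$\theta=\beta\int_0^1e^{\psi(t)/2}dt$$
is so close to $\sqrt R\beta$ that $2\eta:=\la+F(\theta)-c_0>0$. Put $b=\eta-\theta F'(\theta)$. Choose $h=r/n$, with an integer $n\ge2$, so small that
\begin{equation}\label{hsmall}
e^{bh/2}+\tfrac h2\,\theta F'(\theta)\,e^{-(|b|+|\la|)h/2}\ge1.
\end{equation}
This is possible because the left side is $1+\eta h/2+O(h^2)$. Set $\varphi(t)=\psi(t/h)$. Fix a positive multiple $T$ of $h$ with $\la+(\ln3)/T<\la'$.

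\medskip\noindent{\bf Step 2: The chain.}
Let $m_0$ be even, and identify $\M$ with $\mathbb Z/m_0\mathbb Z$. The chain starts at $0$ and jumps from $i$ to $i+1$ at rate $m_0/h$. Put $p_i=e^{\varphi(ih/m_0)}$, so that $r_p=R$. Uniformly in $i$,
$$D_i=\frac{m_0}h\Big(\frac{p_{i+1}}{p_i}-1\Big)=\varphi'(ih/m_0)+O(1/m_0).$$
Let $\Pi$ be the Poisson process counting the jumps, and let $U(t)=h\Pi(t)/m_0-t$. Since $\varphi'$ is $h$-periodic and uniformly continuous, there is $\zeta>0$ such that, for all large $m_0$,
\begin{equation}\label{clock}
|U(t)|\le2\zeta\quad\Longrightarrow\quad D_{\al(t)}\le\varphi'(t)+\eta.
\end{equation}
The process $U$ is a martingale with stationary independent increments, and $U(t)$ has variance $ht/m_0$. By Doob's inequality and the central limit theorem, each of the two events
$$\Big\{\sup_{t\le T}|U(t)|\le\zeta,\ \pm U(T)\ge0\Big\}$$
has probability tending to $1/2$ as $m_0\to\infty$. Fix $m_0$ such that both probabilities are at least $1/3$ and \eqref{clock} holds. On each interval $[kT,(k+1)T]$, require the increments of $U$ to realize the event whose sign is opposite to that of $U(kT)$, with either choice if $U(kT)=0$. This keeps $|U(kT)|\le\zeta$ at each stage. Consequently the event $E_j=\{\sup_{t\le jT}|U(t)|\le2\zeta\}$ has probability at least $3^{-j}$.

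\medskip\noindent{\bf Step 3: The solution.}
Take \eqref{test} with
$$t-\delta(t)=h\lceil t/h\rceil-r,\qquad\xi(t)=(1+\ka\beta)e^{-\la t/2}.$$
Then $r-h<\delta\le r$ and $Z(0)=1$. By the method of steps, $X$, $Y$, and $Z$ are positive. Put $V(t)=e^{(\la t+\varphi(t))/2}Z(t)$. On $E_j$, \eqref{clock} gives
\begin{equation}\label{V}
2V'(t)\ge bV(t)+F'(\theta)e^{(\la t+\varphi(t))/2}Y(t)\qquad\text{for a.e. }t\le jT.
\end{equation}
We claim that on $E_j$, for $0\le kh\le jT$,
$$V(kh)\ge1\qquad\text{and}\qquad X(lh)\ge(1+\ka\beta)e^{-\la lh/2}\ \text{ for }-n\le l\le k.$$
This holds for $k=0$. Suppose it holds for some $k$ with $(k+1)h\le jT$. For $t\in(kh,(k+1)h]$,
$$Y(t)=X((k+1-n)h)\ge\beta e^{-\la(k+1)h/2}.$$
Integrating \eqref{V} and using \eqref{hsmall}, we obtain
$$V((k+1)h)\ge e^{bh/2}+\tfrac12F'(\theta)e^{-(|b|+|\la|)h/2}\,\beta\int_0^he^{\varphi(t)/2}dt\ge1.$$
Since $\varphi((k+1)h)=0$ and $X=Z+\ka Y$, the claim follows for $k+1$. Hence $\E|X(jT)|^2\ge3^{-j}e^{-\la jT}$ for all $j$, and the choice of $T$ gives the first assertion. For the second, $\Lambda(R)<0$, so we can take $\la'=0$.
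\end{proof}

\section{Stability of EM approximations}\label{sec:num}

Fix a cutoff level $L\ge1$. Let $\vartheta=\min\{1,L(|x|+|y|)/|f(x,y,i)|\}$, with $\vartheta=1$ where $f$ vanishes. Define
$$f_L=\vartheta f+(1-\vartheta)\frac{a_i}2z,\qquad g_L=\sqrt\vartheta\,g.$$
On any given bounded set these agree with $f$ and $g$ once $L$ is large, because $f$ is locally Lipschitz and $f(0,0,i)=0$. If $|f(x,y,i)|\le L(|x|+|y|)$, they agree with $f$ and $g$ everywhere.

Let $\e\in(0,1]$ be such that $r/\e$ is an integer. Put $\al_n=\al(n\e)$, $\Delta w_n=w((n+1)\e)-w(n\e)$, and $J_n=\max\{1,\lfloor\delta(n\e)/\e\rfloor\}$. Starting from $X_n=\xi(n\e)$ for $-r/\e\le n\le0$, define for $n\ge0$
\begin{equation}\label{EM}
\begin{gathered}
Y_n=X_{n-J_n},\qquad Z_n=X_n-G(Y_n,\al_n),\\
Z_{n+1}=Z_n+f_L(X_n,Y_n,\al_n)\e+g_L(X_n,Y_n,\al_n)\Delta w_n.
\end{gathered}
\end{equation}
The scheme is explicit, since $X_{n+1}=Z_{n+1}+G(Y_{n+1},\al_{n+1})$ and $J_{n+1}\ge1$. In \cite{YT} the neutral term is lagged by one step. Here $G$, $f_L$, and $g_L$ receive the same delayed state and mode, as they do in (H).

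Let $\bx_n,\by_n,\bz_n$ be the vectors $\mathbf m_{n\e}$ of $X_n,Y_n,Z_n$, and let $\bv_n=c_1\bx_n+c_2\by_n$. Constants in this section depend only on $Q,p,c_0,c_1,c_2,\ka,r$, and $\cN$.

\begin{lem}\label{lem:step}
Under {\rm(H)}, there are a constant $C$ and row vectors $\widetilde\bv_n$ such that
$$\bz_{n+1}\le(\bz_n+\e\widetilde\bv_n)e^{\e B},\qquad\cN(\widetilde\bv_n-\bv_n)\le C\e L^2\big(\cN(\bx_n)+\cN(\by_n)+\cN(\bz_n)\big).$$
\end{lem}

\begin{proof}
We have $2z^\top f_L+|g_L|^2=\vartheta(2z^\top f+|g|^2)+(1-\vartheta)a_i|z|^2$. So $f_L$ and $g_L$ satisfy \eqref{H}. Also $|f_L|^2\le C'L^2(|x|^2+|y|^2)$. These two facts show that $g_L$ has linear growth, so all second moments in \eqref{EM} are finite. By the conditional independence of $\Delta w_n$ and $\al_{n+1}$,
$$\E\big[|Z_{n+1}|^2\mathbf1_{\{\al_{n+1}=j\}}\,\big|\,\F_{n\e}\big]=\big(|Z_n+\e f_L|^2+\e|g_L|^2\big)P_{\al_nj}(\e),$$
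where $f_L$ and $g_L$ are evaluated at $(X_n,Y_n,\al_n)$. It follows that
$$\bz_{n+1}\le\big(\bz_n(I+\e A)+\e\bv_n+C'\e^2L^2(\bx_n+\by_n)\big)P(\e).$$
Define $\widetilde\bv_n$ by equating the right side with $(\bz_n+\e\widetilde\bv_n)e^{\e B}$. The estimate follows from $P(\e)e^{-\e B}=I-\e A+O(\e^2)$, which holds uniformly for $\e\le1$.
\end{proof}

\begin{thm}\label{thm:num}
Under the assumptions of Theorem \ref{thm:main}, there are constants $C_1$ and $K_2$ with the following property. Whenever $\la:=\Lambda(\Gamma)-C_1\e L^2>0$, the scheme \eqref{EM} satisfies
$$\E|X_n|^2\le K_2e^{-\la n\e}\,\E\|\xi\|^2\qquad\text{for all }n\ge0\text{ and all }(\xi,i_0).$$
In particular, for small $\e$ the choice $L=\e^{-1/4}$ gives the rate $\Lambda(\Gamma)-C_1\sqrt\e$. If $|f(x,y,i)|\le L(|x|+|y|)$ for a fixed $L$, then the scheme without cutoff has the rate $\Lambda(\Gamma)-O(\e)$.
\end{thm}

\begin{proof}
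Let $\theta_*=\sqrt\Gamma\beta(\Lambda(\Gamma))$ and $C_1=C(1+\theta_*^2+(1+\ka\theta_*)^2)$, with $C$ from Lemma \ref{lem:step}. Put $\mu=c_0-\la\in(0,c_0)$ and $K=5\gamma(0)K_0\E\|\xi\|^2$. We may assume $K>0$. We prove by induction that
\begin{equation}\label{ind}
\cN_*(\bz_n)\le Ke^{-\la n\e}.
\end{equation}
The case $n=0$ holds as before. Suppose \eqref{ind} holds at all indices $k<n$.

The proof of Lemma \ref{lem:neu} uses only \eqref{markov}, \eqref{series}, and the hypothesis at the times $t_k$. It therefore applies on the grid, with the delay $J_k\e\le r$. Since $\sqrt\Gamma\beta(\la)\le\theta_*$, that lemma and Lemma \ref{lem:step} give, for $k<n$,
$$\cN(\widetilde\bv_k)\le\big(F(\theta_*)+C_1\e L^2\big)Ke^{-\la k\e}=\mu Ke^{-\la k\e}.$$
As $e^{\e B}\ge0$, iterating Lemma \ref{lem:step} yields
$$0\le\bz_n\le\bz_0e^{n\e B}+\e\sum_{j=1}^n\widetilde\bv_{n-j}e^{j\e B}.$$
Consequently,
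\begin{align*}
e^{\la n\e}\cN(\bz_n)&\le e^{-\mu n\e}\cN(\bz_0)+K\mu\e\sum_{j=1}^ne^{-\mu j\e},\\
e^{\la n\e}\sup_{s\ge0}\cN(\bz_nP(s))&\le e^{-\mu n\e}\gamma(0)\cN(\bz_0)+K\mu\e\sum_{j=1}^ne^{-\mu j\e}\gamma(j\e).
\end{align*}
The functions $e^{-\mu t}$ and $e^{-\mu t}\gamma(t)$ are nonincreasing, so these Riemann sums are bounded by the integrals over $[0,n\e]$. As in \eqref{est1} and \eqref{est2}, the right sides are then at most $K$ and $K\Gamma$, respectively. This proves \eqref{ind}. The grid version of Lemma \ref{lem:neu} now bounds $\cN(\bx_n)$, and hence $\E|X_n|^2$.
\end{proof}

Two examples show the size of the improvement.

\begin{exm}
The example in \cite[Section 4]{YT} has an irreducible two-state chain and satisfies (H) with
$$c_0=1.1,\quad c_1=0.235,\quad c_2=0.136,\quad\ka=0.1,\quad r=3,\quad r_p=2.$$
For these constants, the rate given by \cite[Theorem 3.2]{YT} is $\la_0\approx0.074$. Theorem \ref{thm:rev} gives $\Lambda(1)\approx0.30$. The drift is linear, so \eqref{EM} without cutoff has the rate $\Lambda(1)-O(\e)$.
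\end{exm}

\begin{exm}
Let $\M=\{1,2\}$, $q_{12}=q_{21}=1$, $R>2$, and $\sigma\ne0$. Consider the scalar coefficients
$$G(y,i)=\ka y,\qquad f(x,y,i)=\tfrac12a_iz-z^3,\qquad g(x,y,i)=\sigma y,$$
where $a_1=1-R-1/R$ and $a_2=1-2/R>0$. Let $\delta$ be any bounded Borel delay with $\inf\delta>0$, so that the equation is well posed by the method of steps. Assumption (H) holds with $p=(1,R)^\top$, $c_0=1/R$, $c_1=0$, and $c_2=\sigma^2$. By Theorems \ref{thm:rev} and \ref{thm:num}, the equation and its approximations with small $\e L^2$ are stable when
$$\sigma^2<(1-\ka)^2/R.$$

No other choice of weights and constants makes \eqref{old} cover this range. Suppose (H) and \eqref{old} hold with weights $(1,\rho)^\top$ and constants $c_0',c_1',c_2'$. Taking $i=2$, $y=0$, and $x\to0$ in (H) gives $c_0'-c_1'\le2/R-1/\rho$. Taking $x=\ka y$ gives $\sigma^2\le\ka^2c_1'+c_2'$. Since $1-\ka^2\ge(1-\ka)^2$, condition \eqref{old} implies $c_0'-c_1'>\rho\sigma^2/(1-\ka)^2$. Therefore
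$$\frac{\sigma^2}{(1-\ka)^2}<\frac1\rho\Big(\frac2R-\frac1\rho\Big)\le\frac1{R^2}.$$
The admissible range of $\sigma^2$ is thus enlarged by at least the factor $R$, which can be arbitrarily large.
\end{exm}

\section{Concluding remarks}\label{sec:con}

Under (H), the weight ratio affects the stability threshold only when the switching is not reversible. For a reversible chain, the threshold over all bounded Borel delays equals the threshold at zero delay. For cyclic chains, a factor that grows with $r_p$ can be necessary.

Some questions remain. We have not determined the exact threshold for a fixed nonreversible generator at a finite switching speed, nor the exact rate for a fixed reversible one. Identity \eqref{markov} is applied at deterministic times, so random and state-dependent delays are not covered. Finally, Theorem \ref{thm:num} concerns stability only. Convergence of \eqref{EM} would require some regularity of $\delta$, since the scheme sees the delay only on the grid.

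\end{document}
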